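\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[subsection]

\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dl}{\underline{\Delta}}
\newcommand{\Du}{\overline{\Delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EQ}{\mathrm{EQ}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Dichotomy Theorem for Multi-Agent Actor-Critic Algorithms in Distributed Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a distributed actor-critic algorithm, each agent improves its policy against a signal assembled from present and future rewards across the network. This paper classifies all fixed nonnegative linear signals that look at least two steps ahead. If the agents' signals are multiples of one exponentially discounted return, the actor step is gradient ascent. In every other case, finding an approximate rest point is PPAD-complete, and the actor dynamics can lack a stable rest point altogether. When a constant share of the weight lies two or more steps ahead, the best accuracy attainable in polynomial time equals the $\ell_1$ distance from the first case, up to absolute constants and assuming PPAD is intractable. It follows that an actor which combines its local reward with an exact consensus critic poses a PPAD-complete problem, even if no agent's action enters another's reward. It also follows that exponential discounting is the only summable discounting rule under which a single agent can efficiently compute a self-consistent stationary policy.
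\end{abstract}

\section{Introduction}\label{intro}

In distributed multi-agent reinforcement learning (MARL), agents with private rewards try to optimize a team objective while talking only to their neighbors. Since no agent sees the team reward, every algorithm must specify what its actors use instead. The choices in the literature include a learned model of the average reward \cite{zhang}, rewards or temporal difference (TD) errors averaged by finitely many consensus steps \cite{chen,hairi}, TD errors relayed with a delay \cite{figura}, neighbors' value functions \cite{schneider}, and rewards weighted by distance in the network \cite{chu}. Convergence analyses typically show that the resulting signal equals, or is close to, the team's advantage function. They leave a basic design question open. Must the agents reproduce a common discounted return, or can some cheaper way of sharing rewards also lead to learning that settles down efficiently?

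The off-policy algorithm of Suttle et al.\ \cite{suttle} is an informative test case. Its critics reach consensus on the team value function $v$, while actor $i$ uses the error $r^i+\gamma v(s')-v(s)$, which contains only its own immediate reward. The agents thus agree exactly about the future. If each reward depends only on the state and its owner's action, they have nothing to dispute in the present either. Even so, the update is not a policy gradient. An agent gives its own reward weight $1$ today and weight $\gamma/n$ tomorrow, so the team behaves like a present-biased decision maker in the sense of \cite{phelps,laibson}. Disagreement between agents and disagreement across time therefore need to be studied together.

In this paper we do so by describing a sharing rule through the weight that agent $i$ gives to the reward of agent $j$ after $k$ steps. We call the rule \emph{aligned} if all agents' weights are proportional to those of a single exponentially discounted return. Under a mild non-myopia condition, we prove that every rule that is not aligned makes the search for an approximate rest point PPAD-complete. We also prove, with no complexity assumption, that every such rule has an instance on which the actor dynamics have no stable rest point. We then locate the threshold of tractability: up to constants, one can do no better than to replace the rule by the nearest aligned one. For the actor of \cite{suttle}, these results show that the set to which \cite[Theorem 6.2]{suttle} asserts convergence can be empty, and they identify the only rescaling of the local reward that repairs it.

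The closest earlier results are those of Daskalakis, Golowich and Zhang \cite{dgz} and Jin, Muthukumar and Sidford \cite{jms}, sharpened by Hansen and Nie \cite{hansen}. They prove that stationary equilibria of turn-based general-sum stochastic games are PPAD-hard to compute. In our terms this is one particular rule, in which nothing is shared. For a single agent, it has been known since Strotz \cite{strotz} that only exponential discounting is time-consistent, and Jackson and Yariv \cite{jackson} show that aggregating different discount factors destroys consistency. Under quasi-hyperbolic discounting, stationary equilibria exist but may need randomization \cite{jaskiewicz}, and the learning algorithm of \cite{eshwar} finds one provided that it converges. To our knowledge, the complexity of this single-agent problem was not known, nor was any classification of sharing rules. We borrow the idea of using binary decisions as gates from \cite{dgp,dgz}, the hard circuit problem from \cite{dfhm}, and the idea of an unstable ring of players from Jordan \cite{jordan}.

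Sections \ref{model} and \ref{kernels} set up the model. Section \ref{structure} states the two structural theorems behind our results. Section \ref{algs} places existing algorithms in the model, and Section \ref{results} gives the main theorems. All proofs are in Appendix \ref{appendix:a}, and the results that we quote are collected in Appendix \ref{appendix:b}.

\section{Model Formulation}\label{model}

Let $\N=\{1,\dots,n\}$ be the set of agents, where $n\ge1$. A multi-agent Markov decision process (MDP) has a finite state space $S$, a finite joint action space $A=\prod_iA^i$, transition probabilities $P(s'|s,a)$, and local rewards $r^j:S\times A\to[0,1]$. We write $r=(r^1,\dots,r^n)$ and $\bar r=\frac1n\sum_jr^j$. A policy is a stationary product policy $\pi=\prod_i\pi^i$. Given $\gamma\in(0,1)$, we let $v_\pi$ denote its $\gamma$-discounted value for the reward $\bar r$.

We fix a \emph{reward pattern}, that is, sets $E_1,\dots,E_n\subseteq\N$, and consider only MDPs in which $r^j$ does not depend on $a^i$ when $j\notin E_i$. Rewards are \emph{unrestricted} if every $E_i=\N$, and \emph{separable} if every $E_i=\{i\}$.

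An MDP is \emph{turn-based} if, in each state, the rewards and transitions depend on the action of at most one agent. We call it \emph{simple} if, in addition, each agent has two actions and every policy with full support induces an irreducible, aperiodic chain. All of our hardness and instability results use simple MDPs.

\section{Reward-sharing Kernels}\label{kernels}

We work with sequences $x=(x_0,x_1,\dots)$ of vectors in $\R^n$. Write
\[
\|x\|=\sum_k\|x_k\|_1,\qquad \|x\|_\infty=\sup_k\|x_k\|_\infty,\qquad \ip{w}{x}=\sum_kw_k^{\top}x_k .
\]
Let $T$ be the shift, $(Tx)_k=x_{k+1}$. Let $R_i$ be the operator that sets the coordinates of $x_0$ outside $E_i$ to zero and changes nothing else.

A \emph{kernel} $W=(w^1,\dots,w^n)$ consists of nonnegative sequences with $\|w^i\|<\infty$. It gives agent $i$ the signal
\begin{equation}\label{signal}
q^i_\pi(s,a)=\sum_{k\ge0}(w^i_k)^{\top}E_\pi\big[r(s_k,a_k)\mid s_0=s,\ a_0=a\big].
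\end{equation}
The coordinates of $w^i_0$ outside $E_i$ contribute a term that does not depend on $a^i$, so we always delete them and assume $R_iw^i=w^i$. Equation \eqref{signal} describes what the actor sees when the critic has converged and the importance sampling ratios are exact. None of the difficulties below comes from estimation error.

For a parametrized policy $\pi_\theta$, the mean dynamics of the actor are given by the ordinary differential equation (ODE)
\begin{equation}\label{ode}
\dot\theta^i=\hat\Gamma^i\big(h^i(\theta)\big),\qquad
h^i(\theta)=\sum_sm_\theta(s)\sum_a\nabla_{\theta^i}\pi_\theta(a|s)\,q^i_{\pi_\theta}(s,a).
\end{equation}
Here $\hat\Gamma^i$ projects onto the feasible directions of the parameter set. The vector $m_\theta^{\top}=d_\mu^{\top}(I-\gamma P_{\pi_\theta})^{-1}$ is the emphatic weighting of \cite{imani,suttle}, where $d_\mu$ is the stationary distribution of the behavior policy $\mu$.

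The \emph{regret} of agent $i$ at state $s$ is
\[
\max_{b\in A^i}\ \sum_a\pi(a|s)\big[q^i_\pi(s,b,a^{-i})-q^i_\pi(s,a)\big].
\]
A policy is an \emph{$\epsilon$-equilibrium} if all regrets are at most $\epsilon$, and an \emph{equilibrium} if they all vanish. When the parameters are the action probabilities and $m_\theta>0$, the equilibria are exactly the rest points of \eqref{ode}. We write $\EQ(W,\epsilon)$ for the problem of finding an $\epsilon$-equilibrium of an MDP given by explicit rational tables. The number of agents, the reward pattern, $W$ and $\epsilon$ are fixed and are not part of the input.

Call $\psi$ \emph{geometric} if $\psi_k=\gamma^kc$ for some $\gamma\in(0,1)$ and some nonzero $c\in\R^n_{\ge0}$. The kernel is \emph{aligned} if $w^i=\alpha_iR_i\psi$ for all $i$, with $\alpha_i>0$ and a single geometric $\psi$. Its \emph{misalignment} and its \emph{foresight} are
\begin{equation}\label{Df}
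D=\inf_{\psi\text{ geometric},\ \alpha_i>0}\ \max_i\|w^i-\alpha_iR_i\psi\|,
\qquad f=\min_i\|T^2w^i\| .
\end{equation}

\section{Rigidity and Embedding Theorems}\label{structure}

The analysis turns on choices that leave the chooser indifferent but matter to someone who acted earlier. A \emph{tie} for agent $i$ is a finitely supported sequence $x$ with
\[
R_ix=x,\qquad \|x\|_\infty\le1,\qquad \ip{w^i}{x}=0 .
\]
It is a change in the reward stream that agent $i$ could cause and does not care about. Agent $j$, acting $\ell$ steps earlier, values the same change at $\ip{T^\ell w^j}{x}$. Define
\[
\Delta_{ij}=\sup\big\{\ip{T^\ell w^j}{x}:\ \ell\ge1,\ x\text{ a tie for }i\big\},
\]
\[
\Dl=\max_{i,j}\min\{\Delta_{ij},\Delta_{ji}\},\qquad \Du=\max_{i,j}\Delta_{ij}.
\]
Both maxima include $i=j$. So $\Dl>0$ means that two agents are each sensitive to the other's ties, or that one agent is sensitive to its own. The first theorem says that this cannot be avoided without being nearly aligned. Its constants depend neither on the number of agents nor on the length of the horizon.

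\begin{theorem}[Rigidity]\label{rigidity}
Suppose that $\|w^i\|=1$ for all $i$ and that $f>0$. Then
\[
\Du\le 5\Dl/f\qquad\text{and}\qquad D\le202\,\Dl/f^2 .
\]
If $\Dl=0$, then $W$ is aligned.
\end{theorem}

The second theorem turns ties into wires. A \emph{gate network} is a finite set $\G$ of gates, each of type $1$ or $2$, together with a matrix $B\in\R^{\G\times\G}$. We require that $\sum_{g'}|B_{gg'}|\le1$ for every $g$, and that $B_{gg'}=0$ whenever $g$ and $g'$ have the same type. Each gate is either \emph{free} or \emph{frozen}, and the rows of frozen gates are zero. A \emph{configuration} is a vector $y\in[-1,1]^{\G}$ that equals $1$ at the frozen gates.

\begin{theorem}[Embedding]\label{embedding}
Let $W$ be any kernel with $\Dl>0$. There is a constant $\chi\ge\Dl^2/(800\Du)$ such that every gate network has a simple MDP with $O(|\G|)$ states and the following properties.
\begin{enumerate}
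\item Each gate is a state. Actions matter only at free gates, where one agent, the owner, chooses a sign $+$ or $-$.
\item Let the owner of each free gate $g$ play $+$ with probability $(1+y_g)/2$, and let $\Lambda_g(y)$ be its signal for $+$ minus its signal for $-$. Then, for every configuration $y$,
\begin{equation}\label{embed}
\big|\Lambda_g(y)-\chi\,(By)_g\big|\le\frac{\chi}{12}\,\|y\|_\infty .
\end{equation}
\end{enumerate}
If $\Delta_{ii}=\Dl$ for some $i$, the restriction on the types can be dropped.
\end{theorem}

\section{Algorithms}\label{algs}

\subsection{Single-agent Algorithms}

For $n=1$ and $E_1=\{1\}$, a kernel is a discount sequence $(w_k)$. An equilibrium is a stationary policy that the agent is willing to follow today, given that it will follow it afterwards. The usual actor-critic algorithm has $w_k=\gamma^k$. Returns truncated after $H$ steps have $w_k=\gamma^k$ for $k<H$ and $w_k=0$ otherwise. An actor with discount factor $\beta\gamma$ that bootstraps from a critic with discount factor $\gamma$ has the quasi-hyperbolic kernel $(1,\beta\gamma,\beta\gamma^2,\dots)$. An average of critics with different discount factors has a mixture of exponentials.

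\subsection{Multi-agent Algorithms}\label{algs:multi}

Let $K$ be a nonnegative $n\times n$ matrix whose rows $K_i$ sum to at most one. Suppose that the critics agree on $v_\pi$ and that actor $i$ uses the TD error
\begin{equation}\label{td}
\sum_jK_{ij}r^j+\gamma v_\pi(s')-v_\pi(s).
\end{equation}
The last term is a baseline and has no effect on \eqref{ode}. The corresponding \emph{consensus-critic kernel} is
\begin{equation}\label{cc}
w^i=R_i\big(K_i,\ \gamma\one/n,\ \gamma^2\one/n,\ \dots\big).
\end{equation}
The algorithm of \cite{suttle}, with a tabular critic and full emphasis $\lambda^\theta=1$, has mean dynamics \eqref{ode} with $K=I$. The policy gradient theorem proved there corresponds to $K=\one\one^{\top}/n$. The difference cannot appear in the experiment of that paper, where rewards are separable and transitions are specified by a matrix on $S$ alone.

Alternatively, agent $i$ may train its own critic on the mixed reward $\sum_jK_{ij}r^j$, where $K$ is now stochastic. With unrestricted rewards, the normalized kernel is
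\begin{equation}\label{mixed}
w^i_k=(1-\gamma)\gamma^kK_i .
\end{equation}
Here $f=\gamma^2$, and by \eqref{scale} below, $D$ lies between $\frac14\max_{i,j}\|K_i-K_j\|_1$ and $\max_{i,j}\|K_i-K_j\|_1$. This family contains spatial discounting \cite{chu} and, for $K=I$, general-sum stochastic games. Finally, distributed value functions \cite{schneider} with a stochastic weight matrix $C$ give $w^i_k=\gamma^k(C^k)_i$.

\subsection*{Inner Loop Issue}

Running $L$ steps of consensus on the rewards, with a doubly stochastic matrix $C$, gives \eqref{td} with $K=C^L$. Analyses of such inner loops \cite{chen,hairi} bound the distance from stationarity for the team objective by a term that decays with $L$. One might hope that a short loop merely moves the limit point a little, while the actors still settle there efficiently. Corollary \ref{consensus} rules this out in the worst case. The inner loop that \cite{suttle} uses for importance sampling ratios is a separate, nonlinear step, which we take to be exact.

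\section{Theoretical Results}\label{results}

\subsection{Assumptions}

Theorems \ref{dichotomy} and \ref{threshold} use the two assumptions below. The first only fixes the units of regret. The second excludes nearly myopic agents, whose decisions can sometimes be settled one agent at a time. The corollaries need neither.

\begin{assumption}\label{a:1}
$\|w^i\|=1$ for every $i\in\N$.
\end{assumption}
\begin{assumption}\label{a:2}
$f>0$, that is, every agent gives positive weight to some reward at least two steps ahead.
\end{assumption}

\subsection{Convergence and Complexity}

\begin{theorem}[Dichotomy]\label{dichotomy}
Let $W$ satisfy Assumptions \ref{a:1} and \ref{a:2}.
\begin{enumerate}
\item[(a)] Suppose that $W$ is aligned, with parameters $\gamma$, $c$ and $\alpha_i$. Then every MDP has a deterministic equilibrium, and $\EQ(W,\epsilon)$ is solvable in polynomial time for every $\epsilon>0$. If the emphatic weighting uses the same $\gamma$, then $h^i=\alpha_i\nabla_{\theta^i}J$, where $J$ is the $d_\mu$-average of the $\gamma$-discounted value of $c^{\top}r$.
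\item[(b)] Suppose that $W$ is not aligned. Then $\EQ(W,\epsilon)$ is PPAD-complete for some constant $\epsilon>0$, even on simple MDPs. Moreover, there is a simple MDP with no deterministic equilibrium on which \eqref{ode} has exactly one rest point, and that point is unstable.
\end{enumerate}
\end{theorem}

In the last statement, and in Corollary \ref{consensus} below, the behavior policy is uniform. The parameters are the action probabilities at the states where actions matter, each confined to $[\frac{1-b}2,\frac{1+b}2]$ for an arbitrary $b\in(0,1)$. All other action probabilities are uniform.

\begin{theorem}[Threshold]\label{threshold}
Let $W$ satisfy Assumptions \ref{a:1} and \ref{a:2}. Then $\EQ(W,\epsilon)$ is solvable in polynomial time if $\epsilon>D$. It is PPAD-complete, even on simple MDPs, if
\[
0<\epsilon\le10^{-8}f^3D .
\]
\end{theorem}

We have not optimized the constant. What matters is that the dependence on $D$ is linear and that neither $n$ nor the horizon appears. For example, \eqref{mixed} with $K=I$ and $n=2$ recovers the hardness of two-player turn-based games \cite{dgz}. It does so for every $\gamma\ge1/2$, with a regret that is an absolute fraction of the range $1/(1-\gamma)$ of the values.

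The hardness applies to learning as well as planning, because a known MDP can be simulated. It also excludes $\mathrm{poly}(|S|,1/\epsilon)$ guarantees for the regret averaged uniformly over states, because an average of $\epsilon/|S|$ forces a maximum of at most $\epsilon$. Both statements assume that PPAD problems cannot all be solved in randomized polynomial time.

For one agent we obtain a computational counterpart of Strotz's theorem.

\begin{corollary}\label{single}
Let $n=1$ and $E_1=\{1\}$, and let $w$ be any summable nonnegative discount sequence. If $w_k=w_0\gamma^k$ for some $\gamma\in[0,1)$, then $\EQ(w,\epsilon)$ is solvable in polynomial time for all $\epsilon>0$. Otherwise it is PPAD-complete for some $\epsilon>0$.
\end{corollary}

The hard case includes quasi-hyperbolic discounting for all $\beta,\gamma\in(0,1)$, every nontrivial mixture of discount factors, and returns truncated at any length $H\ge2$.

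We next return to the consensus critic. Regret is now measured in the units of the TD error \eqref{td}.

\begin{corollary}\label{consensus}
Let $W$ be the kernel \eqref{cc}, and let $d=\max_i\sum_{j\in E_i}|K_{ij}-1/n|$. If $d=0$, then $W$ is aligned. If $d>0$, then:
\begin{enumerate}
\item[(a)] $\EQ(W,\epsilon)$ is solvable in polynomial time for $\epsilon>d$, and is PPAD-complete for $0<\epsilon\le10^{-5}\gamma^2d$;
\item[(b)] there is a simple MDP, with one acting agent and two policy parameters, on which \eqref{ode} has one rest point and no solution starting elsewhere converges.
\end{enumerate}
\end{corollary}

For the actor of \cite{suttle} with separable rewards, $d=1-1/n$. Both conclusions therefore hold for every $n\ge2$ and every $\gamma\in(0,1)$. In particular, its ODE can have no asymptotically stable equilibrium even though the critic is exact. Dividing the local reward by $n$ in the actor step, and only there, gives $d=0$ and restores the team gradient at no cost in communication. No other factor gives an aligned kernel. With unrestricted rewards, no factor does at all. For $K=C^L$ and unrestricted rewards, $d/2$ is the total variation distance of the $L$-step consensus chain from uniform. So, up to a constant factor in $\epsilon$, the inner loop length at which $\epsilon$-equilibria become tractable is the $\epsilon$-mixing time of $C$.

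Lastly, a rest point of the local-reward actor can be poor even when it is reached. The example behind the next result resembles those used for present-biased planning in \cite{kor}.

\begin{proposition}\label{value}
Take \eqref{cc} with $K=I$ and separable rewards. Let $v^*_\lambda$ be the optimal team value for discount factor $\lambda$. Every equilibrium $\pi$ of a turn-based MDP satisfies $v_\pi\ge v^*_{\gamma/n}$. For $n\ge2$ and each $N$, there are turn-based MDPs with $N+2$ states on which equality holds and $v_\pi/v^*_\gamma$ is arbitrarily close to $n^{-N}$ at some state.
\end{proposition}

\section{Conclusions}

We have shown that, among non-myopic linear rules for sharing rewards, only a common exponentially discounted return yields an actor whose rest points can always be found efficiently, unless PPAD is tractable. For any other rule, the distance from such a return determines the attainable accuracy. Disagreement among agents and time inconsistency within one agent cause this through the same mechanism.

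The results concern worst-case MDPs and stationary policies, and the instability statements concern the mean dynamics rather than individual sample paths. Natural next steps are to find structured classes of MDPs on which misaligned rules are harmless, to determine the correct dependence on $f$, and to extend the classification to truncated consensus on importance sampling ratios.

\appendix
\section{Appendix}\label{appendix:a}

\subsection{Proof of Theorem \ref{rigidity}}

We begin with two elementary facts. First, for all $i,j$ and $\ell\ge1$,
\begin{equation}\label{dual}
\min_{\kappa\in\R}\|R_iT^\ell w^j-\kappa w^i\|\le\Delta_{ij}.
\end{equation}
To see this, give the space of finitely supported $x=R_ix$ the supremum norm. The functional $\ip{T^\ell w^j}{\cdot}$ has norm at most $\Delta_{ij}$ on the null space of $\ip{w^i}{\cdot}$. By the Hahn--Banach theorem, this restriction extends to the whole space with the same norm. The extension differs from the original functional by a multiple of $\ip{w^i}{\cdot}$, so it is given by $R_iT^\ell w^j-\kappa w^i$ for some $\kappa$. Its norm is the $\ell_1$ norm of that sequence.

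Second, if $a,b$ are nonnegative sequences and $\|b\|=1$, then for every $\kappa$,
\begin{equation}\label{scale}
\big\|a-\|a\|b\big\|\le2\|a-\kappa b\|.
\end{equation}
Indeed, the entries of $a-\kappa b$ sum to $\|a\|-\kappa$, so $|\|a\|-\kappa|\le\|a-\kappa b\|$.

The main step is a vector-valued $\ell_1$ stability estimate for the lack-of-memory property. See \cite{azlarov} for classical estimates of this kind.

\begin{lemma}\label{memoryless}
Let $u$ be a nonnegative sequence with $\|u\|=1$, and put $\tau_\ell=\|T^\ell u\|$. Suppose that $\tau_1>0$ and that $\|T^\ell u-\tau_\ell u\|\le\xi\le1/8$ for all $\ell\ge1$. Then $\|u-\psi\|\le48\xi$ for some geometric $\psi$.
\end{lemma}

\begin{proof}
Using only $\ell=1$ would lose a factor equal to the horizon, so we average over a half-life. Let $H\ge1$ be the least index with $\tau_H\le1/2$. If $H\ge2$, applying $T$ to the hypothesis for $\ell=H-1$ gives $\tau_H\ge\tau_{H-1}\tau_1-\xi\ge1/8$. If $H=1$, then $\tau_H>0$ by assumption. In both cases $\gamma=\tau_H^{1/H}$ lies in $(0,1)$, and
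\[
\gamma^{-\ell}\le8\quad(0\le\ell<H),\qquad H(1-\gamma)\ge1-\gamma^H\ge\tfrac12 .
\]
Define
\[
z=\frac1H\sum_{\ell=0}^{H-1}\gamma^{-\ell}T^\ell u,\qquad
\lambda=\frac1H\sum_{\ell=0}^{H-1}\gamma^{-\ell}\tau_\ell\ge\frac12 .
\]
Then $\|z-\lambda u\|\le8\xi$. The sum for $Tz-\gamma z$ telescopes:
\[
Tz-\gamma z=\frac{\gamma^{1-H}}{H}\big(T^Hu-\tau_Hu\big),
\qquad\text{so}\qquad \|Tz-\gamma z\|\le\frac{8\xi}{H}.
\]
Since $z_k-\gamma^kz_0=\sum_{l<k}\gamma^{k-1-l}(z_{l+1}-\gamma z_l)$, we get
\[
\sum_k\|z_k-\gamma^kz_0\|_1\le\frac{8\xi}{H(1-\gamma)}\le16\xi .
\]
The vector $z_0$ is nonnegative, and it is nonzero because $\tau_H<1$. So $\psi_k=\gamma^kz_0/\lambda$ is geometric, and $\|u-\psi\|\le24\xi/\lambda\le48\xi$.
\end{proof}

We now prove the theorem. Put $t_i=\|Tw^i\|\in[f,1]$ and $u^i=Tw^i/t_i$. Apply $T$ to the sequence in \eqref{dual}, note that $TR_i=T$, and use \eqref{scale}. This gives
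\begin{equation}\label{shape}
\big\|T^{\ell+1}w^j-\|T^{\ell+1}w^j\|\,u^i\big\|\le2\Delta_{ij}\qquad(\ell\ge1).
\end{equation}
Any two agents can be labelled $i,j$ so that $\Delta_{ij}\le\Dl$. We also have $\Delta_{jj}\le\Dl$. By \eqref{shape} with $\ell=1$, both $u^i$ and $u^j$ are within $2\Dl/f$ of $T^2w^j/\|T^2w^j\|$. Hence
\begin{equation}\label{close}
\|u^i-u^j\|\le4\Dl/f\qquad\text{for all }i,j .
\end{equation}
Consequently, for all $i,j$ and $\ell\ge1$, the sequence $T^\ell w^j=t_jT^{\ell-1}u^j$ is within $4\Dl/f$ of $(t_j/t_i)T^\ell w^i$. Pairing with a tie for $i$ gives $\Delta_{ij}\le4\Dl/f+\Delta_{ii}/f\le5\Dl/f$, which is the first claim.

Letting $\alpha_i\to0$ in \eqref{Df} shows that $D\le1$. So the second claim is trivial if $\Dl>f/16$, and we assume $\Dl\le f/16$. By \eqref{shape} with $i=j=1$, Lemma \ref{memoryless} applies to $u^1$ with $\xi=2\Dl/f$. Together with \eqref{close}, it gives a geometric $\psi$ with $\|u^i-\psi\|\le100\Dl/f$ for all $i$.

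By \eqref{dual}, there is $\kappa_i$ with $\|t_iR_iu^i-\kappa_iw^i\|\le\Dl$. Summing entries gives $\kappa_i\ge\|R_iTw^i\|-\Dl\ge f/2$. Therefore
\[
\Big\|w^i-\frac{t_i}{\kappa_i}R_i\psi\Big\|\le\frac{\Dl+100\Dl/f}{\kappa_i}\le\frac{202\,\Dl}{f^2}.
\]
This proves the second claim, and it exhibits $W$ as aligned when $\Dl=0$. \qed

\subsection{Proof of Theorem \ref{embedding}}

\paragraph{Construction.}
Choose agents $i_1,i_2$, possibly equal, with $\Delta_{i_1i_2},\Delta_{i_2i_1}\ge\Dl$. Ties can be scaled down, so for $\nu\in\{1,2\}$ there are a tie $x^\nu$ for $i_\nu$ and a lag $\ell_\nu\ge1$ with
\begin{equation}\label{gain}
\ip{T^{\ell_\nu}w^{i_{3-\nu}}}{x^\nu}=\Dl/2 .
\end{equation}
Let $N\ge1$ be such that both ties vanish after index $N$. Fix a rational $\eta\in[\Dl/(100\Du),\,\Dl/(96\Du)]$ and set $\chi=\eta\Dl/8$. For a gate $g$ of type $\nu$, write $i_g$, $x^g$, $\ell_g$ for $i_\nu$, $x^\nu$, $\ell_\nu$.

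We describe rewards in $[-\frac12,\frac12]$. Adding $\frac12$ to all of them afterwards changes no difference of signals. There is an idle state with zero reward. At gate $g$, agent $i_g$ chooses $\sigma\in\{-1,1\}$; at a frozen gate both actions act as $\sigma=1$. The immediate reward vector is $\sigma x^g_0/4$. Then one of three things happens.
\begin{itemize}
\item With probability $\frac12$, the process enters a deterministic \emph{payment chain}, which pays $\sigma x^g_k/2$ after $k=1,\dots,N$ steps and then leads to the idle state.
\item For each gate $g'$, with probability $\eta(|B_{gg'}|+\sigma B_{gg'})/2$, it follows a reward-free path that reaches $g'$ after exactly $\ell_{g'}$ steps.
\item With the remaining probability, it moves to the idle state.
\end{itemize}
The idle state moves to a uniformly random gate with probability $\zeta$, and otherwise stays put. The constant $\zeta\in(0,1)$ is chosen below.

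Four payment chains and one path per gate suffice, and we delete unreachable states. The reward pattern is respected, because $R_{i_g}x^g=x^g$ and all other rewards depend only on the state. Every state leads to the idle state, which has a self-loop, so the MDP is simple.

\paragraph{Analysis without restarts.}
Suppose first that $\zeta=0$. Let $Y_g$ be the sequence of expected reward vectors when the process starts at $g$. Let $U$ be the delay, $UY=(0,Y_0,Y_1,\dots)$, so that $\ip{w}{UY}=\ip{Tw}{Y}$. The Markov property gives
\begin{equation}\label{rec}
Y_g=\frac{y_g}{4}x^g+\eta\sum_{g'}\frac{|B_{gg'}|+y_gB_{gg'}}{2}\,U^{\ell_{g'}}Y_{g'} .
\end{equation}
The owner of a free gate is indifferent to $x^g$, so
\begin{equation}\label{adv}
\Lambda_g(y)=\eta\sum_{g'}B_{gg'}\ip{T^{\ell_{g'}}w^{i_g}}{Y_{g'}} .
\end{equation}

The rewards themselves may be far larger than $\Du$, so we measure a stream only by its effect on earlier decisions. Define the seminorm
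\[
|Y|_*=\sup_{j\in\N,\ \ell\ge1}\big|\ip{T^\ell w^j}{Y}\big| .
\]
It is finite on bounded sequences, and it satisfies $|UY|_*\le|Y|_*$ and $|x^g|_*\le\Du$. Let $M=\max_g|Y_g|_*$. By \eqref{rec}, $M\le\Du\|y\|_\infty/4+\eta M$, so $M\le\Du\|y\|_\infty/2$. By \eqref{rec} again, $|Y_g-y_gx^g/4|_*\le\eta M$.

Now replace each $Y_{g'}$ in \eqref{adv} by $y_{g'}x^{g'}/4$. Only gates of the type opposite to $g$ contribute, so by \eqref{gain} the result is $\chi(By)_g$. The error of the replacement is at most
\[
\eta^2M\le\chi\cdot\frac{4\eta\Du}{\Dl}\,\|y\|_\infty\le\frac{\chi}{24}\|y\|_\infty .
\]

\paragraph{Restarts.}
Now let $\zeta>0$. Starting from any gate, each coordinate of the expected reward at any time has absolute value at most $\|y\|_\infty/2$. Indeed, a nonzero reward requires being at a gate $g$, or being $k$ steps into a payment chain entered from a gate $g$. These events are disjoint, and each is independent of the sign chosen at that visit to $g$. The conditional mean reward is therefore $y_gx_0^g/4$ or $y_gx^g_k/2$.

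Couple the processes with and without restarts until the first restart. This occurs within $k$ steps with probability at most $\min\{1,k\zeta\}$, and afterwards the process without restarts earns nothing. So restarts change $\Lambda_g(y)$ by at most
\[
\|y\|_\infty\max_i\sum_k\|w^i_k\|_1\min\{1,k\zeta\}.
\]
By dominated convergence, this is at most $\chi\|y\|_\infty/24$ for a small rational $\zeta$ that does not depend on the network. This proves \eqref{embed}.

If $\Delta_{ii}=\Dl$, take $i_1=i_2=i$, $x^1=x^2$ and $\ell_1=\ell_2$. The types then play no role. \qed

\subsection{Proofs of Theorems \ref{dichotomy} and \ref{threshold}}

The next three lemmas hold for every kernel, without Assumptions \ref{a:1} and \ref{a:2}.

\begin{lemma}\label{easy}
If $\epsilon>D$, then $\EQ(W,\epsilon)$ is solvable in polynomial time. If $W$ is aligned, then every MDP has a deterministic equilibrium.
\end{lemma}

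\begin{proof}
Let $\psi_k=\gamma^kc$ be geometric and let $\alpha_i>0$. Take a deterministic optimal policy for the joint-action MDP with reward $c^{\top}r$ and discount factor $\gamma$. Being deterministic, it is a product policy. If agent $i$ deviates for one step, the expected reward stream changes by some $x$ with $R_ix=x$ and $\|x\|_\infty\le1$. Optimality gives $\ip{\psi}{x}\le0$, so
\[
\ip{w^i}{x}\le\ip{w^i-\alpha_iR_i\psi}{x}\le\|w^i-\alpha_iR_i\psi\| .
\]
If $W$ is aligned, the right side can be made zero. If $\epsilon>D$, it can be made less than $\epsilon$ for all $i$ with fixed rational $\gamma$ and $c$, and the policy is then found by linear programming \cite{puterman}.
\end{proof}

\begin{lemma}\label{hard}
If $\Dl>0$ and $0<\epsilon\le\Dl^2/(80000\Du)$, then $\EQ(W,\epsilon)$ is PPAD-complete, even on simple MDPs.
\end{lemma}

\begin{proof}
We reduce from \textsc{Pure-Circuit} (Theorem \ref{pure}). For each node $u$, create a free gate $u$ of type 1 and a free gate $u'$ of type 2. Add one frozen gate of type 2, which supplies constant terms. Define $B$ by
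\begin{align*}
(By)_{u'}&=y_u &&\text{for each node }u,\\
(By)_z&=-\tfrac13(y_{u'}+y_{v'}+1)&&\text{for each }\mathrm{NOR}(u,v;z),\\
(By)_v&=\tfrac12y_{u'}-\tfrac16,\quad (By)_z=\tfrac12y_{u'}+\tfrac16&&\text{for each }\mathrm{PURIFY}(u;v,z).
\end{align*}
This is a gate network, and we take its MDP from Theorem \ref{embedding}. The transition probabilities are rational. Round the finitely many entries of $x^1,x^2$ to rationals in $[-1,1]$, keeping zeros. Changing the rewards by at most $\xi$ changes each regret by at most $2\xi\max_i\|w^i\|$. Since $\epsilon\le\chi/100$, a fixed precision ensures that every $\epsilon$-equilibrium of the rounded MDP is a $(\chi/96)$-equilibrium of the exact one. All constants are independent of the circuit, so the construction takes polynomial time.

Let $y$ describe such an equilibrium. If $(By)_g\ge1/6$ at a free gate, then $\Lambda_g\ge\chi/12$ by \eqref{embed}. The regret there is $\Lambda_g(1-y_g)/2\le\chi/96$, so $y_g\ge3/4$. Likewise, $(By)_g\le-1/6$ forces $y_g\le-3/4$.

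Give a gate the value $1$ if $y_g\ge3/4$, the value $0$ if $y_g\le-3/4$, and the value $\bot$ otherwise. If $u$ has a Boolean value, then $u'$ has the same value. We check that the values of the type 1 gates solve the circuit.
\begin{itemize}
\item For $\mathrm{NOR}(u,v;z)$: if both inputs are $0$, then $(By)_z\ge1/6$ and $z$ is $1$. If some input is $1$, then $(By)_z\le-1/4$ and $z$ is $0$.
\item For $\mathrm{PURIFY}(u;v,z)$: if $u$ is Boolean, then $(By)_v$ and $(By)_z$ have the sign of $y_{u'}$ and magnitude at least $5/24$, so both outputs equal $u$. In any case, either $y_{u'}\ge0$ and $z$ is $1$, or $y_{u'}<0$ and $v$ is $0$.
\end{itemize}

For membership in PPAD, replace $W$ by a fixed rational kernel of finite support, with each $w^i$ moved by at most $\epsilon/2$. This changes regrets by at most $\epsilon/2$. For each $(s,i)$, let $p=\pi^i(\cdot|s)$, and let $q$ be the vector of agent $i$'s signals averaged over the other agents' actions. Map $p$ to the Euclidean projection $p'$ of $p+q$ onto the simplex. The resulting map on policies is computable in polynomial time and has a polynomially bounded Lipschitz constant. For every $p''$ in the simplex, the projection inequality gives
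\[
q^{\top}(p''-p)\le(p'-p)^{\top}(p''-p')+q^{\top}(p'-p)\le(\sqrt2+\|q\|_2)\,\|p'-p\|_2 .
\]
So an approximate fixed point of inverse polynomial accuracy has regret at most $\epsilon/2$, and Theorem \ref{fixed} applies.
\end{proof}

\begin{lemma}\label{unstable}
If $\Dl>0$, there is a simple MDP with no deterministic equilibrium on which \eqref{ode} has a unique rest point, which is unstable. If $\Delta_{ii}=\Dl>0$ for some $i$, there is such an MDP with one acting agent and two parameters on which no solution starting away from the rest point converges.
\end{lemma}

\begin{proof}
We use networks without frozen gates, with parameters $y\in[-b,b]^{\G}$. The drift of $y_g$ in \eqref{ode} is $m_y(g)\Lambda_g(y)/2$. It is continuously differentiable in $y$: the chain is geometrically ergodic, so the derivatives of its $k$-step transition matrices are bounded uniformly in $k$, and \eqref{signal} can be differentiated term by term. By \eqref{embed}, $y=0$ is a rest point.

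For the first statement, take four gates of alternating types with
\[
By=(-y_4,\ y_1,\ y_2,\ y_3).
\]
Suppose that $y\ne0$ is a rest point. Some gate has $|(By)_g|=\|y\|_\infty$. By \eqref{embed}, $\Lambda_g$ is nonzero and has the sign of $(By)_g$, so $y_g=b\sgn(By)_g$. The same reasoning now applies to the next gate, and so on around the ring. We get $y_1=y_2=y_3=y_4=-y_1$ with $|y_1|=b$, a contradiction. With $b=1$, this argument also shows that there is no deterministic equilibrium.

At $y=0$ the target policy equals the behavior policy, so $m_0=d_\mu/(1-\gamma)$. Under this policy, the successive gates visited form an irreducible Markov chain that is invariant under rotation of the ring. Hence $m_0$ is the same at all four gates. By \eqref{embed}, the Jacobian of the drift at $0$ is a positive multiple of $B+F$, where the absolute row sums of $F$ are at most $1/12$. Thus $\|F\|_2\le1/6$. The matrix $B$ is orthogonal, with eigenvalues $(\pm1\pm\sqrt{-1})/\sqrt2$. By the Bauer--Fike theorem, the eigenvalues of $B+tF$ stay within $1/6$ of these for $0\le t\le1$. By continuity, $B+F$ has two eigenvalues with positive real part, so $0$ is unstable.

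For the second statement, take two gates with
\[
By=\tfrac13\,(y_1+2y_2,\ -2y_1+y_2).
\]
Let $y\ne0$ be a rest point. By \eqref{embed}, if $|y_2|=\|y\|_\infty$ then $y_1=b\sgn y_2$, and if $|y_1|=\|y\|_\infty$ then $y_2=-b\sgn y_1$. One premise holds, each conclusion implies the other premise, and the two conclusions are incompatible. So $0$ is the only rest point, and $b=1$ again excludes deterministic equilibria.

Let $V(y)=\sum_gy_g^2/m_0(g)$. Near $0$ the projection is inactive and $m_y\to m_0$, so
\[
\dot V=\sum_g\frac{m_y(g)}{m_0(g)}\,y_g\Lambda_g(y)\ \ge\ \chi\Big(\frac13-\frac{\sqrt2}{12}-o(1)\Big)\|y\|_2^2 .
\]
Thus $V$ increases in a punctured neighborhood of $0$, and no solution starting elsewhere tends to $0$. Nor can a solution tend to any other point, because near such a point some coordinate moves in a fixed direction at a speed bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dichotomy}]
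If $W$ is aligned, then $D=0$, and Lemma \ref{easy} gives the first two claims of (a). The signal $q^i_\pi$ equals $\alpha_i$ times the action-value function of $c^{\top}r$, plus a term that does not depend on $a^i$. That term contributes nothing to $h^i$, so Theorem \ref{pgt} gives $h^i=\alpha_i\nabla_{\theta^i}J$. If $W$ is not aligned, then $\Dl>0$ by Theorem \ref{rigidity}, and (b) follows from Lemmas \ref{hard} and \ref{unstable}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
The first claim is Lemma \ref{easy}. For the second we may assume $D>0$. Theorem \ref{rigidity} then gives $\Dl>0$ and
\[
\frac{\Dl^2}{80000\,\Du}\ \ge\ \frac{f\Dl}{4\cdot10^5}\ \ge\ \frac{f^3D}{202\cdot4\cdot10^5}\ \ge\ 10^{-8}f^3D ,
\]
so Lemma \ref{hard} applies.
\end{proof}

\subsection{Proofs of Corollaries \ref{single} and \ref{consensus} and Proposition \ref{value}}

\begin{proof}[Proof of Corollary \ref{single}]
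If $w$ is geometric, apply Lemma \ref{easy}. If $w_k=0$ for all $k\ge1$, maximize the immediate reward. In all other cases $Tw$ is not a multiple of $w$. Then $\Dl=\Delta_{11}>0$ by \eqref{dual}, and Lemma \ref{hard} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{consensus}]
Comparing \eqref{cc} with $\psi_k=\gamma^k\one/n$ shows that $D\le d$, and that $W$ is aligned if $d=0$. Lemma \ref{easy} gives the polynomial-time claim.

The sequence $Tw^j$ is the same for all $j$. So $\Delta_{ij}=\Delta_{ii}$, and $\Dl=\Du=\max_i\Delta_{ii}$. Let $i$ attain the maximum in the definition of $d$. Let $x_0$ have coordinates $\gamma\sgn(1/n-K_{ij})$ for $j\in E_i$ and zero elsewhere. Put $x_1=-\gamma^{-1}(K_i^{\top}x_0)\one$, and $x_k=0$ for $k\ge2$. Since $|K_i^{\top}x_0|\le\gamma$, this is a tie for $i$, and
\[
\ip{Tw^i}{x}=\gamma\,(\one/n-K_i)^{\top}x_0=\gamma^2d .
\]
Hence $\Dl^2/\Du\ge\gamma^2d$. Lemma \ref{hard} gives the hardness in (a), and the second part of Lemma \ref{unstable} gives (b).
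\end{proof}

\begin{proof}[Proof of Proposition \ref{value}]
At a state where agent $i$ acts, $r^i-n\bar r$ does not depend on the action. So an equilibrium $\pi$ plays only maximizers of $\bar r+(\gamma/n)Pv_\pi$. Since $v_\pi\ge0$,
\[
v_\pi(s)\ \ge\ \max_a\Big[\bar r(s,a)+\frac\gamma n\sum_{s'}P(s'|s,a)v_\pi(s')\Big].
\]
Iterating the monotone Bellman operator on the right gives $v_\pi\ge v^*_{\gamma/n}$.

For the example, fix $\rho\in(\gamma/n,\gamma)$, and take states $s_0,\dots,s_N$ and an absorbing state with zero reward. Only agent 1 acts or is paid. At $s_0$ it receives $1$ and the process is absorbed. At $s_k$ with $k\ge1$, it can stop and receive $\rho^k$, or move to $s_{k-1}$ for nothing. Since $\rho^k>\gamma\rho^{k-1}/n$, induction on $k$ shows that every equilibrium stops everywhere and that $v_\pi(s_k)=\rho^k/n=v^*_{\gamma/n}(s_k)$. On the other hand, $v^*_\gamma(s_N)=\gamma^N/n$. The ratio $(\rho/\gamma)^N$ tends to $n^{-N}$ as $\rho\downarrow\gamma/n$.
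\end{proof}

\section{Previously Existing Results}\label{appendix:b}

\subsection{The Pure-Circuit Problem}

An instance of \textsc{Pure-Circuit} is a finite set of nodes and a set of constraints, each on three distinct nodes. Every node is an output of exactly one constraint. A solution gives each node a value in $\{0,1,\bot\}$ so that the following hold.
\begin{itemize}
\item $\mathrm{NOR}(u,v;z)$, with output $z$: if $u$ and $v$ are both $0$, then $z$ is $1$. If $u$ or $v$ is $1$, then $z$ is $0$.
\item $\mathrm{PURIFY}(u;v,z)$, with outputs $v,z$: at least one output lies in $\{0,1\}$. If $u$ lies in $\{0,1\}$, then both outputs equal $u$.
\end{itemize}

\begin{theorem}[\cite{dfhm}]\label{pure}
Finding a solution of \textsc{Pure-Circuit} is PPAD-complete.
\end{theorem}

\subsection{Approximate Fixed Points}

\begin{theorem}[\cite{ey}]\label{fixed}
Suppose that each instance specifies a map $\Psi$ from a product of simplices to itself. Suppose that $\Psi$ is computable in polynomial time at rational points, and that its Lipschitz constant is at most exponential in a polynomial of the instance size. Then the problem of finding $p$ with $\|\Psi(p)-p\|_\infty\le\xi$, given a rational $\xi>0$, is in PPAD.
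\end{theorem}

\subsection{Off-policy Policy Gradient Theorem}

\begin{theorem}[\cite{imani,suttle}]\label{pgt}
Let $\pi_\theta$ be a differentiable product policy. Let $V_\theta$ and $Q_\theta$ be its $\gamma$-discounted value and action-value functions for a common scalar reward, and let $J(\theta)=\sum_sd_\mu(s)V_\theta(s)$. Then
\[
\nabla_{\theta^i}J(\theta)=\sum_sm_\theta(s)\sum_a\nabla_{\theta^i}\pi_\theta(a|s)\,Q_\theta(s,a).
\]
\end{theorem}

\end{document}
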